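# Optimal learning of a multi-layer perceptron from structured data: an exact formula near interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbier, Camilli, Nguyen, Pastore and Skerk used the replica method to predict the limits of learning a multi-layer perceptron, of width proportional to the input dimension $d$, from $\Theta(d^2)$ Gaussian inputs. They conjectured that their formulas are exact for shallow networks without a second Hermite component, and for deep networks without components of degree below three. For Lipschitz activations of these two kinds, under a mild symmetry condition, we prove a more general formula. The inputs may come from any mixture of centred, normalised laws with bounded covariances that satisfy a weak Poincaré inequality. The components need not be Gaussian, their covariances need not commute, and their number is unrestricted. The first-layer overlap becomes a $d\times d$ matrix $Q$, and the data enter only through the quadratic forms $x^\top Qx/|x|^2$. We obtain the mutual information and the Bayes-optimal error. For Gaussian weights, every whitened mixture has the mutual information of white Gaussian noise. Without whitening, specialisation can require an arbitrarily small fraction of the samples needed with Gaussian data of the same covariance.

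## I. Introduction

The number of examples a neural network needs depends on the task, on the architecture and on the law of the inputs. Exact theories usually take this law to be Gaussian. Real inputs look more like a mixture of many non-Gaussian populations, each varying along its own directions. This paper determines the effect of such structure on a multi-layer perceptron (MLP) that has about as many weights as there are samples.

### A. Structured data in the landscape of solvable networks

**(1) Linearly many samples.** With $\Theta(d)$ samples, a Bayesian MLP of width $\Theta(d)$ is equivalent to a generalised linear model. This was conjectured in [3] and proved in [4]. The hidden weights are not recovered.

**(2) Quadratic networks.** With $\Theta(d^2)$ samples, the shallow network with quadratic activation is a matrix sensing problem. It was solved in [5], with a proof in [6]. For Gaussian weights, rotational symmetry again prevents the recovery of individual neurons.

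**(3) General activations near interpolation.** The closest work is [1]. It gives replica formulas for shallow and deep MLPs and predicts *specialisation* transitions, at which student neurons align with teacher neurons. Nguyen and Barbier [2] extend the picture to hierarchical readouts by a cavity argument. Both derivations are heuristic. For structured inputs, [1] proposes a formula for a single Gaussian with a covariance, observes numerically that it fits some non-Gaussian data, and leaves mixtures open.

**(4) Structured inputs for simpler models.** Equivalence between realistic data and Gaussian mixtures has been studied for narrow networks, Gram matrices and generalised linear models [7–10], as have its limits [11]. A recent exact free energy for a single-layer network on a Gaussian mixture is in [12]. These works have $O(d)$ trainable parameters, if any.

**(5) The case treated here.** We combine the regime of (3) with data of the kind considered in (4), and we give complete proofs.

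### B. Main contributions and setting

**Q1:** *What are the limits of learning an MLP from structured inputs?*

Theorems 1 and 2 give the mutual information and the optimal error. For Gaussian inputs they reduce to the predictions of [1].

**Q2:** *Does the input covariance determine these limits?*

In general it does not, and it can misplace the specialisation transition by an unbounded factor. It does for whitened data and Gaussian weights (Corollary 3).

*Teacher-student set-up.* Fix the depth $L$. Let $k_0=d\to\infty$, with $k_l/d\to\gamma_l\in(0,\infty)$ and $n/d^2\to\alpha\in(0,\infty)$. The network is
$$
h^{(0)}=x,\qquad a^{(l)}=\frac{W^{(l)}h^{(l-1)}}{\sqrt{k_{l-1}}},\qquad h^{(l)}=\sigma(a^{(l)}),\qquad F_\theta(x)=\frac{v\cdot h^{(L)}}{\sqrt{k_L}} .\tag{1}
$$
The weights $\theta=(W^{(l)})_{l\le L}$ have i.i.d. entries from a symmetric sub-Gaussian law $P_W$ of unit variance. The readouts $v_i$ are known. They take finitely many values $\mathsf v$, with limiting frequencies $p_{\mathsf v}>0$ and $\sum p_{\mathsf v}\mathsf v^2=1$.

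A teacher $\theta^0$ is drawn from the prior. The data $\mathcal D$ consist of $n$ i.i.d. inputs $x_\mu$, independent of $\theta^0$, with labels $y_\mu\sim P_{\rm out}(\cdot\mid F_{\theta^0}(x_\mu))$. Brackets $\langle\cdot\rangle$ denote posterior averages. Write $\sigma=\sum_\ell\mu_\ell\,{\rm He}_\ell/\ell!$. We make three hypotheses.

$(H_\sigma)$ The activation is Lipschitz, $\mathbb E\sigma(z)^2=1$ for $z\sim\mathcal N(0,1)$, and $\mu_0=\mu_2=0$. If $L\ge2$, then also $\mu_1=0$. Finally, either $\sigma$ is odd or $\sum_iv_i=O(\sqrt d)$; we call this the *symmetry condition*.

$(H_{\rm out})$ Either $P_{\rm out}(\cdot\mid\lambda)=\mathcal N(\lambda,\Delta)$ with $\Delta>0$, or the labels lie in a finite set and each $P_{\rm out}(y\mid\cdot)$ is continuous almost everywhere.

$(H_x)$ An input $x$ can be coupled with a pair $(\omega,\tilde x)$ such that $\mathbb E|x-\tilde x|^2=o(d)$ and the following holds. Given the *class* $\omega$, the vector $\tilde x$ has a centred law $P_\omega$ with covariance $\Sigma_\omega$, and
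$$
\operatorname{Tr}\Sigma_\omega=d,\qquad\|\Sigma_\omega\|_{\rm op}\le C_0,\qquad \operatorname{Var}_{P_\omega}f\le C_0d^{\kappa}\,\mathbb E_{P_\omega}|\nabla f|^2\tag{2}
$$
for all locally Lipschitz $f$. Here $C_0$ and $\kappa<1/4$ are constants. **The law $\rho$ of $\omega$ is arbitrary and may depend on $d$.**

Subject to centring and the first two conditions in (2), a class can be:

- the image of a Gaussian vector under a generator with bounded Lipschitz constant;
- any log-concave law, whose Poincaré constant is $O(\|\Sigma_\omega\|_{\rm op}\ln d)$ by [13];
- a vector with i.i.d. coordinates from a fixed law of unit variance. To see this, approximate that law in mean square, slowly in $d$, by densities bounded above and below on an interval.

### C. Stein kernels and adaptive interpolation combined

Appendix B of [1] outlines an adaptive interpolation argument for a special case. It assumes that replicated outputs are jointly Gaussian and that neurons align one-to-one. Both properties concern posterior samples, whose joint law is unknown. However, each sample separately has the prior law. We therefore prove estimates that hold under *every* coupling of prior-distributed networks.

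Several tools are borrowed. Stein kernels under a Poincaré inequality are due to Courtade, Fathi and Pananjady, and at higher order to Fathi [14]. Normal approximation through second derivatives is due to Chatterjee [15]; we use it in the form of [16]. Exchanging samples one at a time, with a polynomial approximation, follows [9]. Weak side information as a source of overlap concentration, and adaptive paths controlled by Liouville's formula, come from [17,18]. The grouping of classes is an instance of weak regularity [19].

We add three ingredients: a seminorm that carries a Stein kernel through the layers, a covariance recursion for arbitrarily coupled networks, and a concentration bound that covers all matchings of neurons at once.

### D. Organisation of the paper

- Section II states the results, and Section III derives their consequences.
- Section IV proves Theorem 1 from two preparatory statements.
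- Section V discusses what remains open.
- Appendices A–D collect standard tools and prove the preparatory statements. Appendix E proves Theorem 2.

## II. Main results: theory of the MLP with structured inputs

*Auxiliary potentials.* Below, $z$ and $\xi$ are independent standard Gaussians, and ${\rm tr}$ is the trace divided by the dimension.

- For a $k\times k$ matrix $0\preceq Q\preceq I$ and $w\sim P_W^{\otimes k}$, let
$$
J(Q)=\frac1k\sup_{R\succeq0}\Big\{I(w;R^{1/2}w+z)-\tfrac12\operatorname{Tr}R(I-Q)\Big\}.\tag{3}
$$
Scalars correspond to $k=1$. For Gaussian weights, $J(Q)={\rm tr}\,j(Q)$ with $j(q)=-\frac12[q+\ln(1-q)]$.
- For $K\in[0,1]$, let $\mathsf i(K)=I(z;y\mid\xi)$, where $y\sim P_{\rm out}(\cdot\mid\sqrt K\xi+\sqrt{1-K}z)$. This function is continuous, non-increasing and concave (App. D). For Gaussian noise, $\mathsf i(K)=\frac12\ln(1+(1-K)/\Delta)$.
- Let $g(q)=\sum_{\ell\ge3}\mu_\ell^2q^\ell/\ell!$ on $[-1,1]$, extended continuously by constants.

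*Order parameters.* Divide the rows of the weight matrices into *blocks*. Each layer $l<L$ is one block, and layer $L$ has one block for each readout value. Let $\nu_Bd^2$ be the number of weights in block $B$.

An order parameter $\mathbf Q=(Q_B)$ assigns a **matrix** $0\preceq Q_B\preceq I_d$ to each block of the first layer, and a scalar $Q_B\in[0,1]$ to every other block. An input $x$ sees the overlaps
$$
q_B(x)=\frac{x^\top Q_Bx}{|x|^2}\ \text{ in the first layer},\qquad q_B(x)=Q_B\ \text{ otherwise},
$$
with $0/0=0$. For a vector $q$ indexed by the blocks, set
$$
K(q)=\mu_1^2+\sum_{\mathsf v}p_{\mathsf v}\mathsf v^2\,g\Big(q_{L,\mathsf v}\,g\big(q_{L-1}\cdots g(q_1)\big)\Big).\tag{4}
$$
For $L=1$ the argument of $g$ is simply $q_{1,\mathsf v}$. The potential is
$$
\mathcal P_\alpha(\mathbf Q)=\sum_B\nu_BJ(Q_B)+\alpha\,\mathbb E_x\,\mathsf i\big(K(q(x))\big).\tag{5}
$$

**Theorem 1 (Mutual information).** *Under $(H_\sigma)$, $(H_{\rm out})$ and $(H_x)$, at every depth,*
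$$
\frac1{d^2}I(\theta^0;\mathcal D)-\min_{\mathbf Q}\mathcal P_\alpha(\mathbf Q)\longrightarrow0 .\tag{6}
$$

The formula involves only the law of $x$, so it can be evaluated without knowing the classes. In the proofs it is convenient to use $q_B(\omega)={\rm tr}\,\Sigma_\omega Q_B$ in the first layer. The two versions agree:
$$
\sup_{\mathbf Q}\mathbb E\,|q(x)-q(\omega)|\to0.\tag{7}
$$
Indeed, $\operatorname{Var}(\tilde x^\top Q\tilde x\mid\omega)\le4C_0d^{1+\kappa}$ and $\mathbb E|x^\top Qx-\tilde x^\top Q\tilde x|=o(d)$, uniformly in $0\preceq Q\preceq I$. Apply this to $Q_B$ and to $I$.

**Theorem 2 (Bayes generalisation error).** *Assume in addition that the noise is Gaussian and that $\min\mathcal P_{\alpha'}\to\mathcal I(\alpha')$ for all $\alpha'>0$. Such convergence always holds along a subsequence. Suppose that the concave function $\mathcal I$ is differentiable at $\alpha$, and let $\mathbf Q$ minimise $\mathcal P_\alpha$. For a test input, put $\varepsilon(\omega)=\mathbb E[(F_{\theta^0}(x)-\langle F_\theta(x)\rangle)^2\mid\omega]$. Then*
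$$
\mathbb E\,\big|\varepsilon(\omega)-1+K(q(\omega))\big|\to0 .
$$
*In particular, the optimal mean-square test error is $\Delta+1-\mathbb E_xK(q(x))+o(1)$.*

**Remark 1 (The formulas of [1]).** For $x\sim\mathcal N(0,I_d)$, only ${\rm tr}\,Q_B$ enters the second term of (5) asymptotically. Restricting (3) to scalar $R$ gives $J(Q)\ge J({\rm tr}\,Q)$. Equality holds for $Q=qI$, as one sees by averaging $R$ over signed permutations and using concavity. Moreover $J(q)=\sup_{\hat q\ge0}[q\hat q/2-\psi_{P_W}(\hat q)]$ in the notation of [1]. Thus (6) becomes the mutual-information form of Result 1 of [1] with $\mu_2=0$, and of its Result 4. For Gaussian weights and $x\sim\mathcal N(0,\Sigma)$, optimal matrices have the form $\hat q\Sigma(I+\hat q\Sigma)^{-1}$, which gives the structured-data formula of [1].

**Remark 2 (Types).** We prove Theorem 1 in a slightly wider setting. The pair $(\sigma,P_{\rm out})$ may depend on the class through an observed *type*, taken from a fixed finite list. Then $\mathsf i$ and $K$ in (5) depend on the type, which we omit from the notation.

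## III. Consequences: when does the covariance suffice?

Let $\bar\Sigma=\mathbb E\Sigma_\omega$, and let $\mathcal D^{\rm G}$ be a data set with inputs $\mathcal N(0,\bar\Sigma)$. Define the specialisation threshold $\alpha_{\rm sp}$ as the supremum of the $\alpha$ for which $\mathbf Q=0$ is asymptotically optimal in (6).

**Corollary 3.** *Assume the hypotheses of Theorem 1.*

*(i) One always has $I(\theta^0;\mathcal D)\le I(\theta^0;\mathcal D^{\rm G})+o(d^2)$.*

*(ii) If the weights are Gaussian and $\bar\Sigma=I$, then $I(\theta^0;\mathcal D)=I(\theta^0;\mathcal D^{\rm G})+o(d^2)$.*

*(iii) Take $L=1$, $v_i=1$, Gaussian weights and noise, and a non-linear odd $\sigma$. There is $\alpha_0\in(0,\infty)$ with the following property. For every $s\in(0,1)$, some mixture of two classes has $\alpha_{\rm sp}=s\alpha_0$, whereas Gaussian inputs with the same covariance have $\alpha_{\rm sp}\ge\gamma_1\Delta/4$.*

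*Proof.* (i) The function $K$ is convex in the first-layer overlaps, so $\mathsf i\circ K$ is concave in them. Apply (7) and Jensen's inequality in $\omega$.

(ii) Diagonalise each first-layer matrix $Q_B$. Given $\omega$, choose independently for each such block an eigenvector $e$ with probability $e^\top\Sigma_\omega e/d$, and let $\Lambda_B$ be its eigenvalue. For the other blocks put $\Lambda_B=Q_B$. Then $\mathbb E[\Lambda\mid\omega]=q(\omega)$. Since $\bar\Sigma=I$, each chosen eigenvector is unconditionally uniform, so $J(Q_B)=\mathbb Ej(\Lambda_B)$. By concavity,
$$
\mathcal P_\alpha(\mathbf Q)\ge\mathbb E\Big[\sum_B\nu_Bj(\Lambda_B)+\alpha\,\mathsf i(K(\Lambda))\Big]-o(1).
$$
Hence multiples of the identity are asymptotically optimal. Their potential does not depend on the input law.

(iii) Put $e=\mathsf i\circ K$ and $\mathcal I_0(\alpha)=\min_q[\gamma_1j(q)+\alpha e(q)]$. For $q>0$ we have $j(q)\ge q^2/4$ and $0<e(0)-e(q)\le q^3/(2\Delta)$. So the threshold for white inputs,
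$$
\alpha_0=\inf_{0<q<1}\frac{\gamma_1j(q)}{e(0)-e(q)},
$$
is positive and finite.

Let $\Pi$ be a projector of rank $\lfloor s^2d\rfloor$. With probability $s$ draw $x\sim\mathcal N(0,\Pi/{\rm tr}\,\Pi)$, and otherwise use $I-\Pi$ in place of $\Pi$. By convexity of $J$, averaging over rotations of the two subspaces reduces $Q$ to $q_1\Pi+q_2(I-\Pi)$. Therefore
$$
\lim\frac{I(\theta^0;\mathcal D)}{d^2}=s^2\,\mathcal I_0\Big(\frac\alpha s\Big)+(1-s^2)\,\mathcal I_0\Big(\frac\alpha{1+s}\Big).\tag{8}
$$
The two classes specialise at $s\alpha_0$ and $(1+s)\alpha_0$.

On the other hand, ${\rm tr}\,\bar\Sigma^2\to2/(1+s)<2$. For Gaussian inputs and large $d$, Cauchy–Schwarz shows that $q={\rm tr}\,\bar\Sigma Q$ satisfies $J(Q)\ge{\rm tr}\,Q^2/4\ge q^2/8$. Thus $Q=0$ is asymptotically optimal whenever $\alpha\le\gamma_1\Delta/4$. ∎

## IV. Adaptive interpolation for mixtures

### A. Reduction to a smooth model with Gaussian classes

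Write $\partial^*f(t)=tf(t)-f'(t)$. A *reduced model* has the following features.

- The labels lie in a finite set. Each $P_{\rm out}(y\mid\cdot)$ is bounded below by a positive constant and has bounded derivatives of all orders.
- The network $F_\theta$ uses the activation $\sigma_*=(\partial^*)^3\chi$, where $\chi\in C_c^\infty$ and $\mathbb E\sigma_*(z)^2=1-\mu_1^2$. The symmetry condition holds, and $\mu_1=0$ if $L\ge2$.
- An input is an observed triple $(\omega,x,\xi)$, with $\omega\sim\rho$, $x\sim\mathcal N(0,\Sigma_\omega)$ and an independent $\xi\sim\mathcal N(0,1)$. The label is drawn from $P_{\rm out}(\cdot\mid\lambda)$, where $\lambda=\mu_1\xi+F_{\theta^0}(x)$.

**Proposition 4.** *It suffices to prove (6) for reduced models.*

The proof is in App. D. The rest of this section concerns a reduced model, for which $g$ and $\mathsf i$ are $C^2$ on $[0,1]$.

Let $U$ be any observation of $\theta^0$, and let $\theta^1,\theta^2,\dots$ be independent posterior samples, called *replicas*. Together with $\theta^0$ they are conditionally i.i.d. given $U$, and each has the prior law. With $\mathsf h(t)=t\ln t$, a fresh sample carries the information
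$$
I(\theta^0;y\mid U,\text{input})=\sum_y\mathbb E\Big[\mathsf h\big(P_{\rm out}(y\mid\lambda^1)\big)-\mathsf h\big(\langle P_{\rm out}(y\mid\lambda)\rangle\big)\Big].\tag{9}
$$
Approximate $\mathsf h$ uniformly on $[0,1]$ by polynomials. To any fixed accuracy, and uniformly in $U$, the quantity (9) is then a fixed linear combination of finitely many *replica moments* $\mathbb E\prod_{a\le s}P_{\rm out}(y\mid\lambda^a)$.

The next lemma, proved in App. C, evaluates these moments. Asymptotic Gaussianity refers to test functions in $C_b^2$, and $g$ acts entrywise on matrices.

**Lemma 5.** *Let $x\sim\mathcal N(0,\Sigma)$, with ${\rm tr}\,\Sigma=1$ and $\|\Sigma\|_{\rm op}\le C_0$. There is a set $\mathcal G_\Sigma$ of prior probability $1-o(1)$, on which $\|W^{(l)}\|_{\rm op}\le C\sqrt d$, such that the following holds uniformly in $\Sigma$ and in all networks taken from $\mathcal G_\Sigma$.*

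*(a) Each pre-activation is asymptotically $\mathcal N(0,1)$. For fixed $s$ and $|b|\le2$, the vector $(b\cdot x,F_{\theta^1},\dots,F_{\theta^s})$ is asymptotically centred Gaussian with its own covariance. Moreover $\operatorname{Cov}(b\cdot x,F_\theta)\to0$ and $\operatorname{Var}F_\theta\to g(1)$.*

*(b) For two networks $\theta,\theta'$, the matrices $\Omega^{(l)}=\operatorname{Cov}_x(a^{(l)},a'^{(l)})$ have bounded operator norm. They satisfy $\Omega^{(1)}=W^{(1)}\Sigma W'^{(1)\top}/d$ and*
$$
\Big\|\Omega^{(l+1)}-\frac{W^{(l+1)}g(\Omega^{(l)})W'^{(l+1)\top}}{k_l}\Big\|_F=o(\sqrt d),\qquad
\operatorname{Cov}(F_\theta,F_{\theta'})=\frac{v^\top g(\Omega^{(L)})v}{k_L}+o(1).\tag{10}
$$

We record a consequence. The matrix $g(\Omega^{(l)})$ has bounded absolute row and column sums, hence bounded operator norm. By induction in (10), replacing $\theta'$ with $\theta$ changes $\Omega^{(l)}$ by at most $C|\theta-\theta'|/\sqrt d+o(\sqrt d)$ in Frobenius norm. Since $|g'(t)|\le C|t|$, Cauchy–Schwarz gives
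$$
\mathbb E_x(F_\theta-F_{\theta'})^2\le C|\theta-\theta'|/d+o(1)\qquad(\theta,\theta'\in\mathcal G_\Sigma).\tag{11}
$$

### B. Finitely many side channels

Fix $\eta>0$. The classes can be partitioned into a number of cells $c=1,2,\dots$ that is bounded independently of $d$, so that the cell averages $\Sigma_c=\mathbb E[\Sigma_\omega\mid\omega\in c]$ satisfy
$$
\mathbb E\big[({\rm tr}\,(\Sigma_\omega-\Sigma_{c(\omega)})Q)^2\big]\le\eta^2\qquad\text{for all }0\preceq Q\preceq I.\tag{12}
$$
To see this, start from the partition by types. If some $Q$ violates (12), refine the partition according to the value of ${\rm tr}\,\Sigma_\omega Q\in[0,1]$, at precision $\eta/2$. By Pythagoras and Cauchy–Schwarz, this raises $\mathbb E\,{\rm tr}\,\Sigma_{c(\omega)}^2$ by at least $\eta^2/4$. That quantity never exceeds $C_0$, so the process stops after at most $4C_0/\eta^2$ steps.

Put $\Sigma_0=I$. We use indices $(B,c)$, where $c\ge0$ for first-layer blocks and $c=0$ for the others. For a vector $q=(q_{B,c})$ with entries in $[0,1]$, define
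$$
H(q)=-\alpha\sum_{c\ge1}\rho(c)\,\mathsf i\big(K(q_{\cdot,c})\big),
$$
where $q_{B,c}$ means $q_{B,0}$ outside the first layer. The power series of $K$ has non-negative coefficients, and $-\mathsf i$ is non-decreasing and convex. Hence **all first and second partial derivatives of $H$ are non-negative**. Also, $H$ is Lipschitz for the sup norm, with a constant independent of $\eta$.

Set $q[\mathbf Q]_{B,c}={\rm tr}\,\Sigma_cQ_B$. By (12),
$$
\big|H(q[\mathbf Q])+\alpha\,\mathbb E\,\mathsf i(K(q(\omega)))\big|\le C\eta.\tag{13}
$$

For $t\in[0,1]$ and $r=(r_{B,c})\ge0$, let the observation $U$ consist of:

- a Poisson number of samples, with mean $t\alpha d^2$;
- for each teacher row $w$ of each block $B$, the vector $R_B^{1/2}w+z$, where $R_B=\frac2{\nu_B}\sum_cr_{B,c}\Sigma_c$ and the noises are independent.

Define
$$
\Phi(t,r)=\sum_{B,c}r_{B,c}-\frac{I(\theta^0;U)}{d^2},\qquad\Psi=\Phi(0,\cdot).
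$$
Each sample carries bounded information, so $\Phi(1,0)=-I(\theta^0;\mathcal D)/d^2+o(1)$.

Permuting the neurons of a block, together with their outgoing weights, preserves the model. Hence $\mathbb E\langle w\rangle\langle w\rangle^\top$ is the same for all rows of a block. Call it $Q_B(t,r)$, and replace it by its normalised trace outside the first layer. By fact (F1) of App. A, $\Phi$ is $C^2$ for $r>0$ and
$$
\nabla_r\Phi=q[\mathbf Q(t,r)].\tag{14}
$$
The same fact shows that $\nabla_r^2\Phi$ is positive semidefinite and has non-negative entries. Finally, (3) gives, for all $r$ and $\mathbf Q$,
$$
r\cdot q[\mathbf Q]-\Psi(r)\le\sum_B\nu_BJ(Q_B),\qquad\text{with equality if }\mathbf Q=\mathbf Q(0,r).\tag{15}
$$
Equality holds in that case because $R_B$ is a stationary point of the concave function in (3).

From now on, $r$ ranges over a box with sides $[0,M+1]$, where $M$ is fixed. All $o(\cdot)$ terms are uniform in $(t,r)$.

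### C. Concentration for all matchings at once

There are $e^{O(d\ln d)}$ ways to match the neurons of two networks. We need concentration that survives a maximum over all of them.

For a linear map $S$ of bounded norm into a space of dimension $O(d^2)$, let $Y=S\theta^0+Z$, with $Z$ standard Gaussian, and let
$$
\mathcal Z_S=\int dP_W(\theta)\,e^{-|Y-S\theta|^2/2}\prod_\mu P_{\rm out}(y_\mu\mid\lambda_\mu(\theta)).
$$

**Lemma 6.** *Uniformly over families of $e^{O(d\ln d)}$ such maps, sharing the same noise $Z$,*
$$
\mathbb E\max_S|\ln\mathcal Z_S-\mathbb E\ln\mathcal Z_S|=o(d^2).
$$

*Proof.* Adding or changing one sample changes $\ln\mathcal Z_S$ by $O(1)$. We may therefore fix the number of samples at the integer part of its mean, at a cost $O(d)$. Put $\zeta=(\theta^0,Z)$ and $\Lambda_S(\zeta)=\mathbb E[\ln\mathcal Z_S\mid\zeta]$. Bounded differences (F4) give
$$
\mathbb E\max_S|\ln\mathcal Z_S-\Lambda_S|=O\big(d\sqrt{d\ln d}\big).
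$$

Non-negativity of the relative entropy of the posterior with respect to the prior, followed by Jensen's inequality, gives
$$
|\nabla_Y\ln\mathcal Z_S|^2\le\langle|Y-S\theta|^2\rangle\le-2\ln\mathcal Z_S\le C(d^2+|Y|^2).
$$
Thus $\ln\mathcal Z_S$ is $O(d)$-Lipschitz in $Y$ on balls of radius $O(d)$. Also $|\Lambda_S|\le C(d^2+|\zeta|^2)$.

By the law of large numbers and Markov's inequality, there is a set $\mathcal E$ of probability $1-o(1)$ on which $\sum_i\zeta_i^4\le Cd^2$ and $\rho\{\omega:\theta^0\notin\mathcal G_{\Sigma_\omega}\}=o(1)$. Suppose that $\zeta,\zeta'\in\mathcal E$ differ in at most $d^{7/4}$ coordinates. Then $|\zeta-\zeta'|=o(d)$ by Cauchy–Schwarz. By (11), the labels of the two teachers can be coupled so that each differs with probability $o(1)$. It follows that $|\Lambda_S(\zeta)-\Lambda_S(\zeta')|=o(d^2)$.

Let $m_S$ be a median of $\Lambda_S$. The sets $\mathcal E\cap\{\Lambda_S\le m_S\}$ and $\mathcal E\cap\{\Lambda_S\ge m_S\}$ have probability at least $1/3$. By (F4), $\zeta$ is within Hamming distance $d^{7/4}$ of both, except with probability $2e^{-cd^{3/2}}$. A union bound gives $\max_S|\Lambda_S-m_S|/d^2\to0$ in probability. The bound on $|\Lambda_S|$ upgrades this to convergence in $L^1$, which proves the lemma. ∎

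Let $\mathcal M=\mathbb E|\theta^0-\langle\theta\rangle|^2$. For $0<\epsilon\le1$, let $\delta_\epsilon(t,r)\ge0$ be the decrease of $\mathcal M$ when $\sqrt\epsilon\,\theta^0+Z'$ is also observed.

**Lemma 7.** *Uniformly in $\epsilon$ and over families $\mathcal A$ of $e^{O(d\ln d)}$ matrices of bounded norm,*
$$
\frac1{d^2}\,\mathbb E\max_{A\in\mathcal A}\big|\theta^0\cdot A\theta^1-\mathbb E\,\theta^0\cdot A\theta^1\big|\le C\Big(\frac{\delta_\epsilon}{d^2}+\frac{o(1)}\epsilon\Big)^{1/2}.\tag{16}
$$

*Proof.* We may assume that $\mathcal A$ consists of contractions and is closed under transposition and change of sign. Let $m$ and $\mathsf C$ be the posterior mean and covariance given $U$.

*Thermal fluctuations.* Let $\hat A$ maximise $(\theta^0-m)\cdot A\theta^1$, and let $D$ be the expected maximum. Put $Y'=\sqrt\epsilon\,\theta^0+Z'$. Given $U$, the replica $\theta^1$ is independent of $(\theta^0,Y')$. By (F1), for every $s\in\mathbb R$,
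$$
\begin{aligned}
\tfrac\epsilon2(\mathcal M-\delta_\epsilon)&\le I(\theta^0;Y'\mid U,\theta^1)\le\ln|\mathcal A|+I(\theta^0;Y'\mid U,\theta^1,\hat A)\\
&\le\ln|\mathcal A|+\tfrac\epsilon2\,\mathbb E|\theta^0-m-s\hat A\theta^1|^2\le\ln|\mathcal A|+\tfrac\epsilon2(\mathcal M-2sD+Cs^2d^2).
\end{aligned}
$$
Optimising over $s$ gives $D^2\le Cd^2(\delta_\epsilon+2\ln|\mathcal A|/\epsilon)$. Exchanging the two replicas and using Jensen's inequality gives $\mathbb E\max_A|m\cdot A(\theta^1-m)|\le D$. Hence
$$
\mathbb E\max_A|\theta^0\cdot A\theta^1-m\cdot Am|\le2D .
$$

*Fluctuations in $U$.* Let $T$ range over $0$, $I$ and the matrices $I/2+(A+A^\top)/4$. This family is closed under $T\mapsto I-T$. The log-likelihood ratio of the extra observation $Y_T=\sqrt\epsilon\,T^{1/2}\theta^0+Z'$ is
$$
\ell_T=\ln\frac{p(Y_T\mid\theta^0)}{p(Y_T\mid U)}.
$$
It equals $-|Z'|^2/2$ plus a difference of two log-partition functions from Lemma 6. Therefore $\mathbb E\max_T|\ell_T-\mathbb E\ell_T|=o(d^2)$. By (F1),
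$$
\mathbb E[\ell_T\mid U]\le\tfrac\epsilon2\operatorname{Tr}T\mathsf C,\qquad\mathbb E\ell_T\ge\tfrac\epsilon2(\mathbb E\operatorname{Tr}T\mathsf C-\delta_\epsilon).
$$
So $V_T=\operatorname{Tr}T\mathsf C-\mathbb E\operatorname{Tr}T\mathsf C$ satisfies $\mathbb E\max_T(-V_T)\le\delta_\epsilon+o(d^2)/\epsilon$. The same bound holds for $\mathbb E\max_TV_T$, because $V_T=V_I-V_{I-T}$ and $\mathbb EV_I=0$. Both maxima are non-negative, since $V_0=0$.

Finally, $m\cdot Am=\langle\theta\cdot A\theta\rangle-\operatorname{Tr}A\mathsf C$. Hanson–Wright (F3) and a union bound give $\mathbb E\max_A|\theta^1\cdot A\theta^1-\operatorname{Tr}A|=o(d^2)$. Since the left side of (16) is bounded, these estimates imply (16). ∎

### D. One-to-one specialisation and the value of a sample

**Proposition 8.** *For a constant $C$ independent of $\eta$ and $M$,*
$$
\int_0^1\!\!\int_{\rm box}\big(|\partial_t\Phi-H(\nabla_r\Phi)|-C\eta\big)_+\,dr\,dt\longrightarrow0.\tag{17}
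$$

*Proof.* The extra observation defining $\delta_\epsilon$ shifts each $r_{B,0}$ by $\epsilon\nu_B/2$. Since $0\le\mathcal M\le Cd^2$, it follows that $\int_{\rm box}\delta_\epsilon\,dr=O(\epsilon d^2)$. Let $\epsilon\to0$ slowly enough that $o(1)/\epsilon\to0$ in (16). Outside a set of $(t,r)$ of measure $O(\sqrt\epsilon)$ we have $\delta_\epsilon\le\sqrt\epsilon\,d^2$, and so (16) tends to zero. The integrand in (17) is bounded, so it suffices to work at such points.

Fix a class $\omega$; all estimates below are uniform in it. For a layer $l$, let
$$
O^{(l)}=\frac{W^{(l)0}\,\Sigma\,W^{(l)1\top}}{k_{l-1}},
$$
where $\Sigma=\Sigma_\omega$ if $l=1$ and $\Sigma=I$ otherwise. Let $D^{(l)}$ be the diagonal part of $\mathbb EO^{(l)}$. Its entries are the overlaps $q_B(\omega)$ of $\mathbf Q(t,r)$. The off-diagonal entries of $\mathbb EO^{(l)}$ are constant on each pair of blocks. They are therefore $O(1/d)$, because $\|\mathbb EO^{(l)}\|_{\rm op}\le C$.

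Apply Lemma 7 to the matrices $P\otimes\Sigma$ acting on layer $l$, where $P$ is a signed permutation. This gives
$$
\mathbb E\max_\pi\sum_i\big|(O^{(l)}-D^{(l)})_{i\pi(i)}\big|=o(d),
$$
the maximum being over permutations.

With probability $1-o(1)$, both replicas lie in $\mathcal G_{\Sigma_\omega}$, and then $\|O^{(l)}-D^{(l)}\|_{\rm op}\le C$. For fixed $s>0$, the entries of modulus above $s$ form a bipartite graph of degree at most $C/s^2$. By König's theorem this graph is a union of at most $C/s^2$ matchings, so it has $o(d)$ edges in probability. The cubes of the remaining entries sum in modulus to at most $Csd$. Letting $s\to0$,
$$
\sum_{i,j}|(O^{(l)}-D^{(l)})_{ij}|^3=o(d)\quad\text{in probability}.
$$

We now propagate this through (10). Suppose that $\sum_{i,j}|(\Omega^{(l)}-E^{(l)})_{ij}|^3=o(d)$ for a diagonal matrix $E^{(l)}$. This holds for $l=1$ with $E^{(1)}=D^{(1)}$. Use $|g(t)|\le|t|^3$ off the diagonal, and the Lipschitz bound with Hölder's inequality on it. We get
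$$
\sum_{i,j}|g(\Omega^{(l)})_{ij}-g(E^{(l)})_{ij}|=o(d).
$$
The entries are bounded, so the Frobenius norm of this difference is $o(\sqrt d)$. If $l<L$, then $E^{(l)}=e_lI$ for a scalar $e_l$. Thus (10) gives the induction hypothesis at the next layer, with $E^{(l+1)}=g(e_l)D^{(l+1)}$. At the last layer we obtain
$$
\mu_1^2+\operatorname{Cov}(F_{\theta^0},F_{\theta^1})=K(q(\omega))+o(1)\quad\text{in probability}.
$$

The same holds for any two distinct replicas. By Lemma 5(a), the variables $\lambda^a$ are asymptotically distributed as $\sqrt K\xi+\sqrt{1-K}z^a$, with $K=K(q(\omega))$ and independent standard Gaussians $z^a$. So (9), given $\omega$, equals $\mathsf i(K(q(\omega)))+o(1)$.

Differentiating the Poisson weights shows that $\partial_t\Phi$ is $-\alpha$ times the information in a fresh sample. Now use (13) and (14). ∎

### E. Final steps

*Sum rule.* Let $\beta$ be a $C^1$ vector field on the cube of overlaps, with components in $[0,M]$. Suppose that its Jacobian $D\beta$ is either positive semidefinite or entrywise non-negative. For $s\in[0,1]$, solve
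$$
\dot r_s=\beta(q_s),\qquad q_s=\nabla_r\Phi(1-s,r_s),
$$
with $r_0$ uniform in a small cube with sides $(0,\epsilon')$.

The divergence of this flow is $\operatorname{Tr}(D\beta\,\nabla_r^2\Phi)$, which is non-negative in both cases. By Liouville's formula, the density of $r_s$ is bounded by the maximum density of $r_0$. Hence (17) applies along the path, uniformly in $\beta$, if $\epsilon'\to0$ slowly enough. Integrating $\frac d{ds}\Phi(1-s,r_s)$, and using that $\Phi$ is Lipschitz in $r$, we find
$$
\Phi(1,0)=\mathbb E\Big[\Psi\Big(\int_0^1\beta(q_s)ds\Big)+\int_0^1\big(H(q_s)-\beta(q_s)\cdot q_s\big)ds\Big]+O(\eta)+o(1).\tag{18}
$$

*Upper bound on the information.* Let $\mathbf Q$ minimise $\mathcal P_\alpha$, put $q^*=q[\mathbf Q]$, and choose
$$
\beta(q)=\int_0^1\nabla H\big(q^*+u(q-q^*)\big)\,du .
$$
For $M$ large this choice is admissible, because the first and second derivatives of $H$ are non-negative. It satisfies $H(q)-\beta(q)\cdot q=H(q^*)-\beta(q)\cdot q^*$. So (18) and (15) give
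$$
\Phi(1,0)\ge H(q^*)-\sum_B\nu_BJ(Q_B)-C\eta-o(1).
$$
By (7) and (13), $-\Phi(1,0)\le\min\mathcal P_\alpha+C\eta+o(1)$.

*Lower bound on the information.* Let $J_M(q)=\max_{0\le r\le M}[r\cdot q-\Psi(r)]$. This function is convex, and almost everywhere its gradient is the maximiser. Take $\beta$ to be the gradient of a mollification of $J_M$. Its Jacobian is positive semidefinite. If the mollification is fine enough, convexity of $\Psi$ gives
$$
\Psi(\beta(q))-\beta(q)\cdot q\le-J_M(q)+\eta .
$$
Jensen's inequality in (18) then yields
$$
-\Phi(1,0)\ge\min_q[J_M(q)-H(q)]-C\eta-o(1).
$$

It remains to turn a vector $q$ into an order parameter. Let $r$ attain $J_M(q)$, let $\mathbf Q=\mathbf Q(0,r)$, and let $q'=q[\mathbf Q]=\nabla\Psi(r)$. The optimality conditions are, coordinate by coordinate:

- $q'\ge q$ where $r=0$;
- $q'=q$ where $0<r<M$;
- $q'\le q$ where $r=M$.

In the last case $\Sigma_c^{1/2}w$ is observed with signal-to-noise ratio at least $2M/\nu_B$, so $q'_{B,c}\ge1-\nu_B/(2M)$. Thus $r\cdot q'\le r\cdot q$, and $q'\ge q-C/M$ in every coordinate. By (15) and the monotonicity of $H$,
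$$
\sum_B\nu_BJ(Q_B)\le J_M(q),\qquad H(q')\ge H(q)-C/M .
$$
Therefore $-\Phi(1,0)\ge\min\mathcal P_\alpha-C\eta-C/M-o(1)$.

Let $d\to\infty$, then $M\to\infty$ and $\eta\to0$. With Proposition 4, this proves Theorem 1. ∎

## V. Conclusion and perspectives

On structured data, the first layer is learnt to a different degree in different input directions. Each input benefits according to its quadratic form in the overlap matrix. For a single concentrated class this form is nearly constant, and the covariance is enough. For a mixture it fluctuates, and populations can specialise at different sample sizes.

The results have two main limitations. First, they do not cover $\mu_2\ne0$, or $\mu_1\neq0$ with $L\ge2$. These are the cases in which [1] uses matrix integrals and does not claim exactness. Second, $(H_x)$ does not allow class means of norm comparable to $\sqrt d$. Such means shift the pre-activations and generally create a second Hermite component, so the two limitations are related.

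## Appendix A: Prerequisites

**(F1) Gaussian channels [20].** Let $\theta$ have finite fourth moments, and let the standard Gaussian vector $Z$ be independent of $(\theta,U)$. The map $R\mapsto I(\theta;R^{1/2}\theta+Z\mid U)$ has first derivative $\frac12\mathbb E\operatorname{Tr}A\mathsf C_R$ in direction $A$. Its second derivative in directions $A,A'$ is $-\frac12\mathbb E\operatorname{Tr}A\mathsf C_RA'\mathsf C_R$. Here $\mathsf C_R$ is the posterior covariance. In particular the map is concave, and for $0\preceq T\preceq I$,
$$
\tfrac\epsilon2\,\mathbb E\operatorname{Tr}T\mathsf C_{\epsilon I}\le I(\theta;\sqrt\epsilon\,T^{1/2}\theta+Z\mid U)\le\tfrac\epsilon2\,\mathbb E\operatorname{Tr}T\mathsf C_0 .
$$

**(F2) Khintchine inequalities [21].** Let $s_j$ be independent uniform signs. For Euclidean vectors, the $L^p$ norm of $|\sum s_je_j|$ is at most $C_p(\sum|e_j|^2)^{1/2}$. For symmetric $d\times d$ matrices, the $L^p$ norm of $\|\sum s_jA_j\|_{\rm op}$ is at most $C_p\sqrt{\ln d}\,\|\sum A_j^2\|_{\rm op}^{1/2}$.

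**(F3) Sub-Gaussian weights [21].** The norms $\|W^{(l)}\|_{\rm op}/\sqrt d$ have bounded moments and are at most $C$ with probability $1-o(1)$. A vector $w$ with i.i.d. entries from $P_W$ satisfies
$$
\mathbb P(|w^\top Aw-\operatorname{Tr}A|>t)\le2\exp\big[-c\min(t^2/\|A\|_F^2,\ t/\|A\|_{\rm op})\big].
$$

**(F4) Bounded differences [22].** A function of $N$ independent variables that changes by $O(1)$ when one variable changes is sub-Gaussian about its mean, with variance proxy $O(N)$. Consequently, the Hamming distance to a set of probability at least $1/3$ exceeds $t\ge C\sqrt N$ with probability at most $e^{-ct^2/N}$.

**(F5) Gaussian calculus [15,16].** For a smooth Lipschitz function $f$ of a standard Gaussian vector $z$, put
$$
p_f(z)=\int_0^1\mathbb E_{z'}\nabla f\big(tz+\sqrt{1-t^2}z'\big)dt,\qquad\Gamma(f,G)=p_f\cdot\nabla G .
$$
For smooth $G$ with derivatives of polynomial growth, $\operatorname{Cov}(f,G)=\mathbb E\,\Gamma(f,G)$ and $\|G-\mathbb EG\|_p\le C_p\|\nabla G\|_p$. For $\varphi\in C_b^2(\mathbb R^s)$, a vector $f=(f_1,\dots,f_s)$ and any covariance matrix $V$,
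$$
|\mathbb E\varphi(f-\mathbb Ef)-\mathbb E\varphi(\mathcal N(0,V))|\le C_\varphi\max_{a,b}\mathbb E|\Gamma(f_a,f_b)-V_{ab}|.
$$

We also use one averaging principle repeatedly.

**Lemma 9.** *Let $w_j$ be the rows of $W^{(l)}$, and let $e_j=e(w_j;W^{(1)},\dots,W^{(l-1)})$ be vectors. Let $u$ be a row of $W^{(l+1)}/\sqrt{k_l}$ if $l<L$, and let $u=v/\sqrt{k_L}$ if $l=L$. In the latter case, assume the symmetry condition, and assume that $e$ is odd in $w_j$ whenever $\sigma$ is odd. Then, for $p\ge2$,*
$$
\mathbb E\Big|\sum_ju_je_j\Big|^p\le C_p\,\mathbb E|e_1|^p .
$$
*The same holds for the operator norm of symmetric $d\times d$ matrices, with an extra factor $(\ln d)^{p/2}$.*

*Proof.* If $l<L$, the terms are independent and symmetric given the first $l$ layers. Apply (F2) and Minkowski's inequality.

If $l=L$, the $e_j$ are i.i.d. given the lower layers. The conditional mean of the sum is $(\sum_ju_j)\mathbb E_we$. It vanishes if $\sigma$ is odd. Otherwise $\sum_ju_j=O(1)$, and Jensen's inequality bounds it. For the centred part, symmetrise and apply (F2). ∎

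## Appendix B: Making each class Gaussian

**Lemma 10.** *Let $\sigma$ be smooth, with bounded derivatives of orders one to three, and assume the symmetry condition. Let $\theta^1,\dots,\theta^s$ each have the prior law, with arbitrary dependence. Let $f_a$ be the output, or a fixed pre-activation, of network $\theta^a$. Put $G=\varphi(f_1,\dots,f_s)$, with $\varphi\in C_b^3$. Uniformly in $\omega$ and in the coupling,*
$$
\mathbb E\Big|\int G\,dP_\omega-\int G\,d\mathcal N(0,\Sigma_\omega)\Big|\le Cd^{\kappa-1/4}(\ln d)^C .
$$

*Proof. Step 1: a Stein kernel, as in [14].* For $x\sim P_\omega$, the functional
$$
\ell(f)=\mathbb E[x\cdot\nabla f-\operatorname{Tr}\Sigma_\omega\nabla^2f]
$$
vanishes on polynomials of degree at most two. Subtract such a polynomial from $f$ so that $\mathbb E\nabla f=0$ and $\mathbb E\nabla^2f=0$. Cauchy–Schwarz and two applications of (2) then give
$$
|\ell(f)|\le C_0d^{\kappa+1/2}(\mathbb E\|\nabla^3f\|_F^2)^{1/2}.
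$$
By the Riesz theorem, there is a field $\tau(x)$ of symmetric 3-tensors with $\ell(f)=\mathbb E\,\tau[\nabla^3f]$ and $(\mathbb E\|\tau\|_F^2)^{1/2}\le C_0d^{\kappa+1/2}$. Square brackets after $\tau$ denote contraction. The field $\tau$ does not depend on the networks.

Let $x_t=\sqrt t\,x+\sqrt{1-t}\,x'$, with an independent $x'\sim\mathcal N(0,\Sigma_\omega)$. Differentiating in $t$ and integrating by parts in $x'$ gives, for fixed networks,
$$
\mathbb EG(x)-\mathbb EG(x')=\int_0^1\frac{\sqrt t}2\,\mathbb E\,\tau(x)[\nabla^3G(x_t)]\,dt .
$$
It therefore suffices to prove, for a fixed point $x$ and a fixed symmetric $\tau$ with $\|\tau\|_F^2=d$, that
$$
\mathbb E\,|\tau[\nabla^3G(x)]|\le Cd^{-1/4}(\ln d)^C.\tag{B1}
$$

*Step 2: a seminorm.* Let $\tau_b$, $b\le d$, be the matrix slices of $\tau$. Let $\Pi$ project on the eigenvectors of $\sum_b\tau_b^2$ with eigenvalue above $\sqrt d$, and let $\bar\Pi=I-\Pi$. Then
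$$
\operatorname{Tr}\Pi\le\sqrt d,\qquad\sum_b(\bar\Pi\tau_b\bar\Pi)^2\preceq\sqrt d\,I.\tag{B2}
$$
With all derivatives taken at $x$, define
$$
\begin{aligned}
N(f)={}&|\nabla f|+\|\tau[\nabla f]\|_F+|\tau[\nabla^2f]|\\
&+d^{1/4}\Big(|\Pi\nabla f|+\|\bar\Pi\,\tau[\nabla f]\,\bar\Pi\|_{\rm op}+|\bar\Pi\,\tau[\nabla^2f]|+|\tau[\nabla^3f]|\Big).
\end{aligned}
$$
If $\varphi$ has bounded derivatives of orders one to three, then
$$
N(\varphi(f_1,\dots,f_s))\le C\big(1+\max_aN(f_a)\big)^3.\tag{B3}
$$
To check this, write $u_a=\nabla f_a$. The terms of the chain rule that are linear in the $f_a$ are immediate. At second order the new terms are $\tau[u_a]u_b$, and
$$
|\tau[u_a]u_b|\le\|\tau[u_a]\|_F|u_b|,\qquad
|\bar\Pi\tau[u_a]u_b|\le\|\bar\Pi\tau[u_a]\bar\Pi\|_{\rm op}|u_b|+\|\tau[u_a]\|_F|\Pi u_b| .
$$
At third order the new terms are $V\cdot u_c$, with $V=\tau[u_a]u_b$ or $V=\tau[\nabla^2f_a]$. For these,
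$$
|V\cdot u_c|\le|\bar\Pi V||u_c|+|V||\Pi u_c| .
$$
Every product in the last two bounds contains one factor of size $d^{-1/4}$. This proves (B3).

*Step 3: through the layers.* For a first-layer pre-activation $f=w\cdot x/\sqrt d$, (F2) and (B2) bound every moment of $N(f)$ by a power of $\ln d$. This property is preserved by the activation, by (B3). It is preserved by the sum over a layer, by Lemma 9 applied to each term of $N$. So it holds for each $f_a$. A last use of (B3) gives (B1). Only the marginal laws of the networks have been used. ∎

## Appendix C: Proof of Lemma 5

Write $x=\Sigma^{1/2}z$, take derivatives in $z$, and write $\sigma$ for $\sigma_*$. The notation $X\prec b$ means $\|X\|_{L^p}\le C_{p,\epsilon}d^\epsilon b$ for all $p$ and $\epsilon>0$, uniformly in $\Sigma$ and in the neuron indices. It is stable under products and under maxima over polynomially many indices. In Steps 1 and 2, the norm is taken over $(\theta,z)$.

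*Step 1: one network.* Let $f$ be a pre-activation or the output. By (F3), all Jacobians between layers have operator norm $\prec1$. Starting from the weights that leave layer $m\ge1$, and applying Lemma 9 at each later layer, we get
$$
\partial f/\partial h_j^{(m)}\prec d^{-1/2}.\tag{C1}
$$
The chain rule reads
$$
\nabla^2f=\sum_m(Da^{(m)})^\top\operatorname{diag}\Big(\sigma''(a_j^{(m)})\,\partial f/\partial h^{(m)}_j\Big)Da^{(m)}.\tag{C2}
$$
Hence
$$
|\nabla f|\prec1,\qquad\|\nabla^2f\|_{\rm op}\prec d^{-1/2}.\tag{C3}
$$
By Jensen's inequality, the same bounds hold for $p_f$ and its Jacobian. If $f$ and $f'$ both satisfy (C3), then $|\nabla\Gamma(f,f')|\prec d^{-1/2}$. So (F5) gives
$$
\Gamma(f,f')-\operatorname{Cov}_z(f,f')\prec d^{-1/2}.\tag{C4}
$$
Again by (F5), any fixed number of such functions is jointly Gaussian up to an error $\prec d^{-1/2}$.

In each layer we have
$$
\mathbb E_za_i\prec d^{-1/2},\qquad\mathbb E_za_ia_j-\delta_{ij}\prec d^{-1/2},\qquad\mathbb E_zh_i\prec d^{-1/2}.\tag{C5}
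$$
The first two bounds imply the third, by Gaussian approximation and $\mu_0=0$. They hold in the first layer by (F3). Suppose that they hold in a layer $l<L$. Then also $\mathbb E_zh_i^2-1\prec d^{-1/2}$. The Poincaré inequality and $|\mathbb E_zh|\prec1$ give $\|\mathbb E_zhh^\top\|_{\rm op}\prec1$. Lemma 9 and (F3), applied to the independent rows of $W^{(l+1)}$, now give the first two bounds in layer $l+1$.

*Step 2: three integrations by parts.* Let $a_i$ be a pre-activation in layer $l$, and let $p_i=p_{a_i}$. Put $\chi_m=(\partial^*)^{3-m}\chi$, so that $\chi_0=\sigma$ and $\chi_m=\partial^*\chi_{m+1}$. For $m=0,1,2$, apply the covariance identity of (F5) to $a_i$ and $\chi_{m+1}(a_i)\nabla^mG[p_i^{\otimes m}]$. Adding the three identities gives, for smooth $G$,
$$
\mathbb E_z[h_iG]=\mathbb E_z\big[\chi(a_i)\nabla^3G[p_i^{\otimes3}]\big]+\sum_{m=0}^2\mathbb E_z\nabla^mG[e_{m,i}],\tag{C6}
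$$
where
$$
e_{m,i}=\Big((\mathbb E_za_i)\chi_{m+1}(a_i)+(\Gamma(a_i,a_i)-1)\chi_{m+1}'(a_i)\Big)p_i^{\otimes m}+\chi_{m+1}(a_i)\,(p_i\cdot\nabla)p_i^{\otimes m}.
$$
The errors $e_{m,i}$ do not depend on $G$. If $\sigma$ is odd, then $\chi_m$ has parity $(-1)^{m+1}$, and so $e_{m,i}$ is odd in the row $w_i$. By (C3)–(C5) and Lemma 9,
$$
\|e_{m,i}\|_F\prec d^{-1/2},\qquad\Big\|\sum_iu_ie_{m,i}\Big\|_F\prec d^{-1/2}\tag{C7}
$$
for every vector $u$ allowed in that lemma.

*Step 3: the typical set.* Take the maximum over the indices in each estimate $X\prec b$ above. For every integer $p$, Markov's inequality gives $\|X(\theta,\cdot)\|_{L^p(z)}\le d^{1/p}b$ with probability $1-o(1)$. Let $p$ grow slowly with $d$. Define $\mathcal G_\Sigma$ by these inequalities together with $\|W^{(l)}\|_{\rm op}\le C\sqrt d$.

From now on, $\prec$ refers to norms in $z$ alone, uniformly over $\mathcal G_\Sigma$. All Jacobians now have operator norm at most $C$. The proof of (C4) used only (C3). So (C4) and joint Gaussianity also hold for functions from different networks, and for linear forms.

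*Step 4: different layers are nearly orthogonal.* Denote the pre-activations of $\theta'$ by $b^{(m)}$. Put $X_1=0$ and
$$
X_l=\max_{i,j,\,m<l}|\Gamma(a_i^{(l)},b_j^{(m)})| .
$$
Consider $G=u'\cdot h'^{(l')}$, with $0\le l'\le l$ and $|u'|\le C$. By (C2), (C5) and the Poincaré inequality, $\|\nabla^mG\|_F\prec1$ for $m\le2$.

Let dots denote derivatives in the frozen direction $p_i$, where $i$ is a neuron of layer $l$ of $\theta$. Then
$$
\nabla^3G[p_i^{\otimes3}]=\sum_{m=1}^{l'}\sum_j\frac{\partial G}{\partial h_j'^{(m)}}\Big(\sigma'''(b_j^{(m)})(\dot b_j^{(m)})^3+3\sigma''(b_j^{(m)})\,\dot b_j^{(m)}\ddot b_j^{(m)}\Big).
$$
We have $|\dot b^{(m)}|\le C$, and $\|\dot b^{(m)}\|_\infty\le X_l$ for $m<l$. Also $\ddot b^{(1)}=0$ and
$$
|\ddot b^{(m+1)}|\le C\big(\|\dot b^{(m)}\|_\infty|\dot b^{(m)}|+|\ddot b^{(m)}|\big),
$$
so $|\ddot b^{(m)}|\le CX_l$ for $m\le l$. With $\Gamma_{ij}=\Gamma(a_i^{(l)},b_j^{(l)})$, it follows that
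$$
\Big|\nabla^3G[p_i^{\otimes3}]-\mathbf 1_{l'=l}\sum_ju_j'\,\sigma'''(b_j^{(l)})\,\Gamma_{ij}^3\Big|\le CX_l\max_{m\ge1,j}\Big|\frac{\partial G}{\partial h_j'^{(m)}}\Big|.\tag{C8}
$$

We claim that $X_l\prec d^{-1/2}$ for all $l$. Assume this for some $l<L$, and take $G=b_j^{(m)}$ with $m\le l$, so that $l'=m-1<l$. By (C1), the right side of (C8) is $\prec d^{-1}$. Sum (C6) against a row $u$ of $W^{(l+1)}/\sqrt{k_l}$, for which $\|u\|_1\le C\sqrt d$. With (C7), this gives $\mathbb E_z[a_i^{(l+1)}b_j^{(m)}]\prec d^{-1/2}$ for every $i$. Then (C4) and (C5) give $X_{l+1}\prec d^{-1/2}$.

*Step 5: equal layers.* Fix a layer $l$ and drop its index. Put
$$
N_{ij}=\mathbb E_z[h_ih_j'],\qquad M_{ij}=\mathbb E_z[\chi(a_i)\sigma'''(b_j)\Gamma_{ij}^3].
$$
Use (C6)–(C8) with an arbitrary unit vector $u'$. Every row of $N-M$ then has norm $\prec d^{-1/2}$, so $\|N-M\|_F\prec1$. If $l=L$, take $u=u'=v/\sqrt{k_L}$. Using also (C1) and the second bound in (C7), we get $u^\top(N-M)u\prec d^{-1/2}$.

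The matrices $\Gamma$ and $\Omega=\mathbb E_z\Gamma$ have bounded operator norm, so their squared Frobenius norms are $O(d)$. By (C4), $\max_{i,j}|\Gamma_{ij}-\Omega_{ij}|\prec d^{-1/2}$. Therefore
$$
\sum_{i,j}\big|M_{ij}-\Omega_{ij}^3\,\mathbb E_z[\chi(a_i)\sigma'''(b_j)]\big|\prec d^{1/2}.
$$
The Hermite expansions of the two factors are
$$
\chi=\sum_{\ell\ge3}\frac{\mu_\ell}{\ell!}{\rm He}_{\ell-3},\qquad\sigma'''=\sum_{\ell\ge3}\frac{\mu_\ell}{(\ell-3)!}{\rm He}_{\ell-3}.
$$
For standard Gaussians $z_1,z_2$ with correlation $q$, Mehler's formula thus gives $q^3\,\mathbb E[\chi(z_1)\sigma'''(z_2)]=g(q)$. Gaussian approximation of $(a_i,b_j)$, together with (C5), yields
$$
\sum_{i,j}|M_{ij}-g(\Omega_{ij})|\prec d^{1/2}.
$$
The entries are bounded, so $\|M-g(\Omega)\|_F=o(\sqrt d)$. By (C5), $\|N-\operatorname{Cov}(h,h')\|_F\prec1$. Multiplying by the weights of the next layer gives the first part of (10).

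Taking $G=1$ and $G=b\cdot x$ in (C6), with $b$ as in Lemma 5(a), and using (C7), shows that $\mathbb E_zF_\theta$ and $\operatorname{Cov}(b\cdot x,F_\theta)$ tend to zero. The second part of (10) now follows from the bounds on $u^\top(N-M)u$ and on $M-g(\Omega)$. For $\theta'=\theta$, it combines with (C5) to give $\operatorname{Var}F_\theta\to g(1)$. ∎

## Appendix D: Proof of Proposition 4

*Step 1: the activation.* Since $(\partial^*)^3{\rm He}_\ell={\rm He}_{\ell+3}$, cutting off polynomials shows that $\sigma$ is a limit, in Gaussian $L^2$, of functions
$$
\tilde\sigma(t)=\mu_1t+(\partial^*)^3\chi(t),\qquad\chi\in C_c^\infty .
$$
They can be chosen with unit second moment, and odd if $\sigma$ is odd. The associated functions $g$ and $K$ converge uniformly.

For $L=1$, put $b=W^{(1)\top}v/\sqrt{k_1d}$. The entries of $\sqrt d\,b$ are i.i.d. and uniformly sub-Gaussian, with variance tending to one. Hence $|b|\to1$ and $b^\top\Sigma_\omega b\to1$ in probability, uniformly in $\omega$.

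Mark with tildes the network with activation $\tilde\sigma$ and input $\tilde x$. By (2), $\mathbb E|\tilde x|^4=O(d^2)$. By Lemma 9, the pre-activations $\tilde a$ and the output $\tilde\lambda$ then have bounded fourth moments. By Lemmas 10 and 5(a), they converge in law to $\mathcal N(0,1)$, uniformly given $\omega$. In each layer,
$$
\|\sigma(a)-\tilde\sigma(\tilde a)\|_2\le{\rm Lip}(\sigma)\|a-\tilde a\|_2+\|\sigma-\tilde\sigma\|_{L^2(\mathcal N)}+o(1),
$$
and $\|a-\tilde a\|_2\to0$ in the first layer. Lemma 9 now gives, for the original output $\lambda$,
$$
\limsup_d\|\lambda-\tilde\lambda\|_2\le C\|\sigma-\tilde\sigma\|_{L^2(\mathcal N)},\tag{D1}
$$
with $C$ independent of $\tilde\sigma$. In particular, $\lambda$ converges in law to $\mathcal N(0,1)$ and $\lambda^2$ is uniformly integrable.

*Step 2: the channel.* For Gaussian noise, quantise the labels along nested finite partitions into intervals that generate the Borel sets. Let $P_\lambda=\mathcal N(\lambda,\Delta)$, and let $\hat P_\lambda$ be its quantisation. Use the conditional law of $P_0$ in each interval as a reference. The information lost is then at most
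$$
n\,\mathbb E\big[D_{\rm KL}(P_\lambda\|P_0)-D_{\rm KL}(\hat P_\lambda\|\hat P_0)\big].
$$
The bracket is continuous in $\lambda$, is at most $\lambda^2/(2\Delta)$, and decreases to zero under refinement. By Dini's theorem and uniform integrability, its mean is small uniformly in $d$. We may therefore assume a finite label set $\mathcal Y$.

Suppose that two models with labels in $\mathcal Y$ can be coupled so that each label differs with probability at most $p\le1/2$. Revealing both versions of each input, and its class, changes neither mutual information. By Fano's inequality, the two informations differ by at most $n[h_2(p)+p\ln|\mathcal Y|]$, where $h_2$ is the binary entropy.

Apply this twice. First, mollify the channel and mix it with a small amount of uniform noise. Here $p$ is small because $\lambda$ is asymptotically Gaussian and the channel is continuous almost everywhere. Second, for this smooth channel, replace $(\sigma,x)$ by $(\tilde\sigma,\tilde x)$, choosing $\tilde\sigma$ so that (D1) makes $p$ small.

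The same inequalities, for a single sample with $\lambda\sim\mathcal N(0,1)$, show that $\mathsf i$ changes uniformly little. So both terms of (6) change by arbitrarily small amounts.

*Step 3: Gaussian classes.* Replace $P_\omega$ by $\mathcal N(0,\Sigma_\omega)$, one sample at a time. By the chain rule, each replacement changes the mutual information by the change in (9), where $U$ consists of all the other samples. By Lemma 10, each replica moment changes by $o(1)$, uniformly over the replacements. The total change is $o(d^2)$. By (7), the potential changes by $o(1)$.

*Step 4: the linear term when $L=1$.* As noted in [1], the vector $b$ is too low-dimensional to matter. Reveal it after rounding each coordinate to precision $d^{-2}$. This changes the mutual information by $O(d\ln d)$, and all replicas then have the same $b$ up to $o(1)$ in norm.

By Lemma 5(a), replacing $b\cdot x$ by an independent standard Gaussian $\xi$ changes each replica moment by $o(1)$. Make this replacement one sample at a time, as in Step 3, and then withdraw the rounded vector. The result is a reduced model. ∎

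*Properties of $\mathsf i$.* For a smooth channel, let $p_y(K,t)=\mathbb EP_{\rm out}(y\mid t+\sqrt{1-K}z)$, and let $(B_K)$ be a Brownian motion. Then $(p_y,\partial_tp_y)(K,B_K)$ is a martingale, and Itô's formula gives
$$
\mathsf i'(K)=-\frac12\sum_y\mathbb E\,\frac{(\partial_tp_y)^2}{p_y}(K,B_K).
$$
This is non-positive. It is also non-increasing, because $(p,s)\mapsto s^2/p$ is convex. A second use of Itô's formula shows that $\mathsf i\in C^2[0,1]$. Continuity, monotonicity and concavity pass to the channels of $(H_{\rm out})$ by the uniform approximation in Step 2.

## Appendix E: Proof of Theorem 2

Put $e(\omega)=1-K(q(\omega))\in[0,1]$, evaluated at the minimiser $\mathbf Q$. Let $\iota(N)$ be the information in a fresh sample given $N$ earlier samples. It is non-increasing in $N$, and its partial sums are the mutual informations. Theorem 1 and differentiability at $\alpha$ therefore give
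$$
\iota(n)\to\mathcal I'(\alpha),\qquad\lim_{\beta\downarrow0}\limsup_d\big[\iota(n)-\iota(n+\lfloor\beta d^2\rfloor)\big]=0.\tag{E1}
$$

*Lower bound.* The affine function $\alpha'\mapsto\mathcal P_{\alpha'}(\mathbf Q)$ lies above $\min\mathcal P_{\alpha'}$ and touches it at $\alpha$. Its slope therefore tends to $\mathcal I'(\alpha)$. By (7), this slope is $\frac12\mathbb E\ln(1+e/\Delta)+o(1)$. The Gaussian maximum-entropy bound gives $\iota(n)\le\frac12\mathbb E\ln(1+\varepsilon/\Delta)$. Hence
$$
\liminf_d\ \mathbb E\ln\frac{\Delta+\varepsilon}{\Delta+e}\ge0.\tag{E2}
$$

*Upper bound.* Let $A=\{\omega:\varepsilon>e\}$ and fix $0<s\le1/\Delta$. An *auxiliary sample* has an observed class $\omega\sim\rho$ and an input drawn as usual. Its label is $\sqrt s\,\lambda+z$ if $\omega\in A$, and is blank otherwise.

Let $\iota_s(N)$ be the information in a fresh auxiliary sample, given $\mathcal D$ and $N$ auxiliary samples. The difference $\iota_s(0)-\iota_s(N)$ is the conditional mutual information, given $\mathcal D$, between the fresh sample and the other $N$. Auxiliary samples are degraded versions of ordinary ones. Data processing thus gives
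$$
0\le\iota_s(0)-\iota_s(N)\le\iota(n)-\iota(n+N).
$$

Apply Theorem 1, in the form of Remark 2, to $\mathcal D$ together with $\lfloor\beta d^2\rfloor$ auxiliary samples. Fixing the sizes of these two groups, rather than drawing them at random, changes the information by $o(d^2)$. Evaluating the new potential at $\mathbf Q$ gives
$$
\frac1{d^2}\sum_{N<\lfloor\beta d^2\rfloor}\iota_s(N)\le\frac\beta2\,\mathbb E[\mathbf 1_A\ln(1+se)]+o(1).
$$
Let $d\to\infty$ and then $\beta\to0$, using (E1). We obtain
$$
\limsup_d\Big(\iota_s(0)-\frac s2\,\mathbb E[\mathbf 1_Ae]\Big)\le0.\tag{E3}
$$

By (F1), $\iota_s(0)\ge\frac s2(\mathbb E[\mathbf 1_A\varepsilon]-R_s)$. Here $R_s$ is the mean-square change in the posterior mean of $\lambda$ caused by observing $\sqrt s\,\lambda+z$. That observation carries at most $s\,\mathbb E\lambda^2/2$ nats. Truncating $\lambda$ at a level $T$ and using Pinsker's inequality gives
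$$
R_s\le CT^2s+C\,\mathbb E[\lambda^2\mathbf 1_{|\lambda|>T}].
$$
By the uniform integrability proved in App. D, $\limsup_dR_s\to0$ as $s\to0$. Thus (E3) implies $\mathbb E(\varepsilon-e)_+\to0$.

Finally,
$$
\ln\frac{\Delta+\varepsilon}{\Delta+e}\le\frac{(\varepsilon-e)_+}\Delta-\frac{(e-\varepsilon)_+}{\Delta+1}.
$$
So (E2) forces $\mathbb E(e-\varepsilon)_+\to0$ as well. The formula for the total error follows from (7). ∎
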